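# The Time and Sample Complexity of Searching for a Hidden Markov Anomaly

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ processes is anomalous. A hidden Markov chain switches it between an active state and a dormant state in which it looks like the other processes. At most $K$ processes can be probed per step, and the anomaly must be located with error probability at most $\varepsilon$. The existing analysis of this problem assumes an oracle and lets $\varepsilon\to0$ with all else fixed. We prove, with no oracle and no limit, that the minimal expected search time is

$$T^*\asymp\frac1\Psi\left[\frac{M/K+\log(M/\varepsilon)}{s}+\frac1\beta\right].$$

Here $s$ is the $\chi^2$-divergence between active and normal observations, $1/\beta$ is the mean burst length, and $\Psi$ is an explicit function of the duty cycle and a Rényi order. The result covers every transition matrix with duty cycle at most $1/2$, and its constants depend only on a moment bound for the likelihood ratio. We also determine the minimal number of observations when probes may be skipped. One deterministic algorithm, Probe-and-Rest (PAR), attains both limits at once. For nonnegatively correlated chains, its time guarantee also holds against anomalies that react to the probes.

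## I. Introduction

An intruder or a failing component may misbehave only in short bursts separated by long quiet periods. A normal reading then says little about whether a process is healthy. A designer needs to know how the cost of finding such an anomaly depends on how rare, how long and how strong its bursts are, and on how many sensors are available.

We answer this question for the model of Citron, Cohen and Zhao [1]. There are $M$ processes, called *cells*, one of which contains the *target*. Normal cells emit observations with density $f$. The target emits $f$ when dormant and $g$ when active. At each step it becomes active with probability $\alpha$ if dormant, and dormant with probability $\beta$ if active, whether or not it is probed. Its *duty cycle* is $\pi=\alpha/(\alpha+\beta)$.

### A. Anomaly Search over Multiple Processes

The problem belongs to active hypothesis testing (AHT), which began with Chernoff [2] and was developed for multiple hypotheses in [3], [4]. For i.i.d. observations, Cohen and Zhao [5] found the optimal search rate as the error probability vanishes and attained it with the deterministic DGF policy. Results in the same limit are known for directly observed Markov chains [6]–[8].

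Hidden dynamics were introduced in [1]. That paper proposes the ADHM algorithm and argues its asymptotic optimality when an oracle supplies the distribution of the hidden state. It also proposes a variant, ADHM-P, that skips unpromising observations, and evaluates it by simulation. The resulting rate depends on an unspecified distribution of beliefs. It therefore leaves open how long the search takes for given $\alpha$ and $\beta$, how much temporal correlation helps, and how much skipping can save.

### B. Main Results

We determine the optimal search time and the optimal number of observations up to constant factors (Theorems 1 and 2), and hence the optimal Bayes risk of [1] (Corollary 1). The bounds are uniform in $M,K,\varepsilon,\alpha,\beta$ and the signal strength. To our knowledge, they are the first matching non-asymptotic bounds for this problem. They have four consequences.

1. **There is a third source of delay.** Besides scanning and confirmation, which also occur in the i.i.d. problem, the searcher must wait for a detectable burst. This costs $1/(\beta\Psi)$ regardless of the number of probes.
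2. **The value of correlation has a threshold.** As $\pi\to0$, the gain over an i.i.d. anomaly with the same duty cycle is unbounded if and only if $(1-\beta)^2(1+s)\ge1$. Above the threshold it is a power of $1/\pi$.
3. **Time and observations need not be traded.** PAR is order-optimal for both simultaneously.
4. **Markov switching is least favorable.** When $\alpha+\beta\le1$, an anomaly that watches the probes, subject to the same bounds on its switching probabilities, gains at most a constant factor in time (Theorem 3).

The main tool is one explicit function of the belief whose one-step decrease is comparable to the information in a probe. It bounds what any adaptive schedule can learn, and it also shows that short visits learn that much.

### C. Other Related Work

Probing a cell until a running statistic falls, then moving on, is the principle of quickest search over i.i.d. sequences [9], [10]. Zhao and Ye [11] search several on–off processes for one that is currently on. Castro and Tánczos [12] find the signal strength needed to detect a sparse signal with moving support, for nearly minimal sampling budgets.

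For one continuously observed process, the error exponent of a Markov signal in noise is a Lyapunov exponent [13], [14]. In our model it belongs to the family studied by Derrida and Hilhorst [15], who predicted a singularity governed by Kesten's tail exponent [16]. Their prediction was proved for exponents below one in [17] and in a continuum limit in [18]. Havret [19] gave expansions and bounds for larger exponents.

The exponent $\kappa$ below comes from this literature, and we do not claim it as new. Those works concern long-run averages for a single process without control. The search problem requires finite-time bounds over all adaptive schedules, under both hypotheses, that remain uniform as $s$ and $\beta$ vanish.

### D. Organization

Section II defines the problem. Section III presents PAR and the theorems. Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

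## II. System Model and Problem Formulation

Let $M\ge2$ and $1\le K\le M$. Under hypothesis $H_m$, the target is in cell $m$. Its state $X(t)\in\{0,1\}$, $t\ge1$, is a stationary Markov chain with transition matrix

$$\mathbf A=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix},\qquad 0<\alpha\le\beta<1 .$$

Thus $\pi\le1/2$, and the correlation $\lambda=1-\alpha-\beta$ may have either sign. Given the states, observations are independent. They have density $g$ if the probed cell is the target and $X(t)=1$, and density $f$ otherwise.

Write

$$L=g/f,\qquad s=\mathbf E_f(L-1)^2,\qquad \rho=1-\beta,\qquad g_q=(1-q)f+qg .$$

We assume that $f\neq g$ are mutually absolutely continuous, that $s<\infty$, and that for some $B\ge1$,

$$\mathbf E_f(L-1)^4\le Bs,\qquad D(f\|g)\le Bs. \tag{1}$$

Every pair with $\mathbf E_fL^4<\infty$ and $D(f\|g)<\infty$ satisfies (1) for some $B$. A single $B$ covers all unit-variance Gaussian shifts of size at most $1$, however weak.

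Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that **depend only on $B$**. The same holds for the constants $C,c_0,c_1,c_2$.

A strategy probes at most $K$ cells at each step, stops at an almost surely finite time $\tau\ge0$, and declares a cell $\delta$. It may use an independent random seed. Let $\mathcal F_t$ be generated by the seed and the observations up to time $t$. Let $\mathbf 1_j(t)$ indicate that cell $j$ is probed at time $t$, and put

$$N_j(t)=\sum_{i\le t}\mathbf 1_j(i),\qquad N(t)=\sum_jN_j(t).$$

Under the uniform prior, the error probability, search time and number of observations are

$$P_e=\frac1M\sum_m\mathbf P_m(\delta\ne m),\qquad \bar T=\frac1M\sum_m\mathbf E_m\tau,\qquad \bar N=\frac1M\sum_m\mathbf E_mN(\tau).$$

For $0<\varepsilon\le1/8$, let $T^*$ and $N^*$ be the infima of $\bar T$ and $\bar N$ subject to $P_e\le\varepsilon$. Requiring exactly $K$ probes per step, as in [1], does not change $T^*$, because extra observations can be ignored.

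## III. The Probe-and-Rest (PAR) Algorithm

We first define the quantities in the bounds. Let

$$\kappa=\sup\{\theta\ge1:\ (1-\beta)^\theta\,\mathbf E_fL^\theta\le1\},\qquad k=\min\{\kappa,3\}\in(1,3],$$

and

$$\Psi=\frac{2\pi^k-k\pi^2}{2-k}\quad(k\ne2),\qquad \Psi=\pi^2\Big(1+2\log\frac1\pi\Big)\quad(k=2). \tag{2}$$

With $b=\log(M/\varepsilon)$, set

$$T_0=\frac1\Psi\left[\frac{M/K+b}{s}+\frac1\beta\right],\qquad N_0=\frac{M}{s\Psi}+\frac bs\left[1+\frac{\beta}{(s+\beta)\Psi}\right]. \tag{3}$$

We use the forward recursion as in [1], but keep a separate belief for each cell. Let $L_j(t)$ be the likelihood ratio of the observation from cell $j$ at time $t$, with $L_j(t)=1$ if the cell is not probed. Let $p(q,L)=qL/(1-q+qL)$. Starting from $q_j(1)=\pi$ and $S_j(0)=0$, define

$$q_j(t+1)=\alpha+\lambda\,p\big(q_j(t),L_j(t)\big),\qquad S_j(t)=S_j(t-1)+\log\big[1+q_j(t)(L_j(t)-1)\big]. \tag{4}$$

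Given $\mathcal F_{t-1}$, an observation from cell $j$ has density $g_{q_j(t)}$ under $H_j$ and density $f$ otherwise. Hence $e^{S_j(t)}$ is the likelihood ratio of $\mathbf P_j$ to the law $\mathbf P_0$ under which all cells are normal.

### A. The PAR Algorithm

PAR probes cells in *visits*, which are runs of consecutive probes. Ties are broken by index.

> **Algorithm 1 (PAR).** For $t=1,2,\dots$:
>
> 1. Call cell $j$ *available* if it has no open visit, $q_j(t)\ge\pi/2$, and $S_j(t-1)\ge-\sqrt{t/T_0}$.
> 2. While fewer than $K$ visits are open and some cell is available, open a visit to the available cell with the largest score $S_j$, and set $r_j=\pi/2$.
> 3. Probe each cell with an open visit, and update all cells by (4).
> 4. For each probed cell, set $r_j\leftarrow\rho\,p(r_j,L_j(t))$. Close its visit if $r_j\le\pi/4$.
> 5. If $\max_jS_j(t)\ge b$, stop and declare a maximizing cell.

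The variable $r_j$ tracks only a burst that was already in progress when the visit began. A visit therefore ends quickly unless such a burst becomes plausible. A cell whose belief has been driven down rests until the belief recovers, which is a per-cell form of the belief threshold in ADHM-P. The slowly falling score floor limits the effort spent on normal cells without discarding the target permanently.

**Theorem 1 (Achievability).** *For every $m$, PAR satisfies*

$$\mathbf P_m(\delta\ne m)\le\varepsilon,\qquad \mathbf E_m\tau\lesssim T_0,\qquad \mathbf E_mN(\tau)\lesssim N_0 .$$

**Theorem 2 (Converse).** *Every strategy with $P_e\le\varepsilon$ satisfies $\bar T\gtrsim T_0$ and $\bar N\gtrsim N_0$. Consequently,*

$$T^*\asymp T_0,\qquad N^*\asymp N_0 .$$

**Corollary 1 (Bayes risk).** *For every cost $0<c\le s\Psi/8$,*

$$\inf\,(P_e+c\bar T)\asymp\min\left\{1,\ \frac c\Psi\left[\frac{M/K+\log(Ms\Psi/c)}{s}+\frac1\beta\right]\right\}.$$

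### B. PAR against an Adversarial Anomaly

Call a state process *$(\alpha,\beta)$-admissible* if $\mathbf P(X(1)=1)\ge\pi$ and the following holds. Given all states, probes and observations up to time $t$, the probability that $X(t+1)=1$ is at least $\alpha$ when $X(t)=0$, and at least $1-\beta$ when $X(t)=1$. Given the past and the current state, observations are generated as before.

Such a process need not be Markov or stationary. Since PAR is deterministic, the anomaly can even predict the next probes.

**Theorem 3.** *Suppose $\alpha+\beta\le1$. Against every $(\alpha,\beta)$-admissible anomaly in any cell, PAR has error probability at most $\varepsilon$ and expected search time $\lesssim T_0$.*

The Markov anomaly is admissible, so by Theorem 2 the minimax search time over this class is also of order $T_0$.

### C. Comparison with Existing AHT Methods

*The value of correlation.* The Chernoff and DGF policies are designed for an i.i.d. anomaly with density $g_\pi$. This is the case $(\alpha,\beta)=(\pi,1-\pi)$ of our model. In that case either $k=3$ or $\pi\gtrsim1$, so $\Psi\asymp\pi^2$. Hence

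$$T^*_{\rm iid}\asymp\frac{M/K+b}{s\pi^2},\qquad \frac{T^*_{\rm iid}}{T^*}\asymp\frac{\Psi}{\pi^2}\left[1+\frac{s}{\beta(M/K+b)}\right]^{-1}.$$

Fix all parameters except $\alpha$ and let $\alpha\to0$. The ratio grows as $\pi^{\kappa-2}$ if $\kappa<2$, grows as $\log(1/\pi)$ if $\kappa=2$, and stays bounded if $\kappa>2$. The condition $\kappa\le2$ is equivalent to $(1-\beta)^2(1+s)\ge1$.

Correlation can also hurt. For fixed $\pi$ and $\varepsilon$, the ratio tends to zero as $\beta\to0$. A comparison of rates as $\varepsilon\to0$, such as [1, Theorem 2], cannot show this effect.

*The value of skipping.* A strategy that uses all $K$ probes at every step needs order $KT_0$ observations. By (3),

$$\lim_{\varepsilon\to0}\frac{KT_0}{N_0}\asymp K\min\Big\{\frac1\Psi,\ 1+\frac s\beta\Big\}.$$

This is the largest saving available to ADHM-P or any other scheduling rule, and PAR obtains it while keeping an order-optimal delay.

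*The value of more probes.* Increasing $K$ beyond order $\max\{1,\,M/(b+s/\beta)\}$ improves the search time by at most a constant factor.

## IV. Examples

The following are evaluations of the formulas, not simulations.

For $f=\mathcal N(0,1)$ and $g=\mathcal N(\Delta,1)$ with $0<\Delta\le1$, we have $s=e^{\Delta^2}-1\asymp\Delta^2$ and

$$\kappa=1+\frac{2}{\Delta^2}\log\frac1{1-\beta}.$$

All constants in the theorems are absolute for this family. For long bursts, $\kappa\approx1+2\beta/\Delta^2$, so the threshold $\kappa=2$ corresponds to a mean burst energy $\Delta^2/\beta$ of about $2$.

For exponential densities with rates $0.5$ and $10$, as used in [1], $\mathbf E_fL^\theta=20^\theta/(1+19\theta)$. The threshold lies at $\beta\approx0.69$. For $\beta=0.1$ we get $\kappa\approx1.054$, so the search time grows as $\pi^{-1.054}$, against $\pi^{-2}$ in the i.i.d. model. The simulations in [1] all have $\pi=1/2$, where this separation does not appear.

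## V. Conclusion

We determined the time, the number of observations and the Bayes risk needed to locate a hidden Markov anomaly, up to constant factors and without an oracle. One algorithm attains the time and observation bounds together.

The results do not identify exact leading constants, and the constants deteriorate as $B$ grows. They assume known densities and a duty cycle of at most $1/2$. Adapting to unknown burst statistics at a constant-factor cost remains open.

## VI. Appendix

### A. Preliminaries

For $x\in[0,1]$, define

$$\psi(x)=\int_0^12y\min\{1,(x/y)^k\}\,dy=x^2+2x^k\int_x^1y^{1-k}\,dy .$$

Then $\psi$ is increasing, $\psi(\pi)=\Psi$, and $\max\{x^2,x^k\}\le\psi(x)\le\min\{1,2x\}$.

**Lemma 1.**

(a) *For $0<x\le1$ and $0<v\le1/x$,*

$$\psi(xv)-\psi(x)=w(x)(v^k-1)-x^2R(v), \tag{5}$$

*where $(v-1)^2\le R(v)\le(v-1)^2(1+2v)$ and $2x^2(1-x)\le w(x)\le2x$. If $k=3$, then $w(x)=2x^2(1-x)$.*

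(b) *The ratio $\psi(x)/x^2$ is nonincreasing, and*

$$x^2|\psi''(x)|\le10\psi(x),\qquad \psi'(x)\le\frac{4\Psi}\pi\Big(1+\frac x\pi\Big),\qquad \psi(\pi/2)-\psi(\pi/4)\ge\frac{\Psi}{12}.$$

*Proof.* (a) Direct substitution gives (5) with

$$w(x)=2\int_x^1(x/y)^k\,y\,dy,\qquad R(v)=2\int_1^v\big[(v/z)^k-1\big]z\,dz .$$

The first expression is nonincreasing in $k$ and the second is nondecreasing in $k$. Evaluating them at $k=1$ and $k=3$ gives the bounds.

(b) We have

$$\frac{\psi'(x)}x=2k\int_1^{1/x}z^{1-k}dz,\qquad \psi''(x)=(k-1)\frac{\psi'(x)}{x}-2k .$$

The first expression decreases in $x$, so $x\psi'(x)\le2\psi(x)$. This gives the monotonicity of $\psi(x)/x^2$ and the bound on $\psi''$.

Also, $\psi'$ is concave with $\psi'(1)=0$, so $\psi'(x)\le2\psi'(y)$ for $x\le y\le1/2$. Together with $\psi'(x)\le(x/\pi)\psi'(\pi)$ for $x\ge\pi$, this gives the bound on $\psi'$. It also gives $\psi(\pi/4)\le2[\psi(\pi/2)-\psi(\pi/4)]$. The last claim now follows from $\psi(\pi/2)\ge\Psi/4$. ∎

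Next we collect consequences of (1). By Cauchy–Schwarz, $s\le B$ and $\mathbf E_f|L-1|^3\le\sqrt B\,s$. Jensen's inequality under the density $(L-1)^2f/s$ gives

$$\mathbf E_f\frac{(L-1)^2}{1+L}\ge\mathbf E_f\frac{(L-1)^2}{(1+L)^2}\ge\frac{s}{(2+\sqrt B)^2}=:8c_1s. \tag{6}$$

Hence, for $x\in[0,1]$,

$$\mathbf E_f\sqrt{1+x(L-1)}=1-\frac12\,\mathbf E_f\frac{x^2(L-1)^2}{\big(1+\sqrt{1+x(L-1)}\big)^2}\le1-c_1sx^2. \tag{7}$$

For nondecreasing $\phi$ we have $\mathbf E_f[(L-1)\phi(L)]\ge0$, so

$$\mathbf E_{g_q}\phi(L)\ \text{ is nondecreasing in } q. \tag{8}$$

Put $\mu=\rho^k\mathbf E_fL^k$. Then $\mu\le1$, and by continuity $\mu=1$ if $k<3$.

**Lemma 2.**

(a) *We have*

$$\beta-Cs\le1-\mu\le3\beta,\qquad 0\le\mathbf E_f[L^k(L-1)]\lesssim s,\qquad (k-1)s\lesssim\beta .$$

(b) *For $x\in(0,1)$, let $u=L/(1-x+xL)$ and $v=\rho u$. Then $|u-1|\le|L-1|$. Under either $f$ or $g_x$,*

$$1-s\le\mathbf Eu\le1,\qquad \mathbf E(u-1)^2\le s,$$

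*and $\mathbf E(v-1)^2\gtrsim s$ if $x\le1/2$.*

*Proof.* (a) The first claim follows from $\rho^3\le\mu\le\rho\,\mathbf E_fL^3\le\rho(1+Cs)$. For the second,

$$0\le\mathbf E_f[(L^k-1)(L-1)]\le\mathbf E_f[(L^3-1)(L-1)]\lesssim s .$$

The third is immediate if $\beta>1/2$. Otherwise, Jensen's inequality gives $e^{(k-1)D(g\|f)}\le\mathbf E_fL^k\le\rho^{-3}\le e^{6\beta}$, while $D(g\|f)\ge\mathbf E_f(\sqrt L-1)^2\gtrsim s$ by (6).

(b) All claims but the last follow from

$$u-1=\frac{(1-x)(L-1)}{1-x+xL},\qquad \mathbf E_{g_x}u=1,\qquad \mathbf E_fu=1-x\,\mathbf E_f[(u-1)(L-1)].$$

If $x\le1/2$, then $|u-1|\ge|L-1|/(1+L)$ and $g_x\ge f/2$. Thus $\mathbf E(u-1)^2\gtrsim s$ by (6). Since $\mathbf Eu\le1$ and $s\le B$, we get $\mathbf E(v-1)^2\ge\rho^2\mathbf E(u-1)^2+\beta^2\gtrsim s$. ∎

Both main proofs measure the information collected from cell $j$ by

$$V_j(t)=s\sum_{i\le t}\mathbf 1_j(i)\,q_j(i)^2 .$$

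### B. Proof of Theorem 1

Work under $\mathbf P_m$, and let the selection rule continue after $\tau$. Fix $t_0$ and put $\sigma=\tau\wedge t_0$. Let $n_j$ be the number of visits to cell $j$ opened by time $\sigma$. During a visit we have $r_j\le q_j$, because $p$ is increasing in its first argument and $\alpha+\lambda p=\rho p+\alpha(1-p)\ge\rho p$.

**Step 1: Scores.** For $j\ne m$, $e^{S_j}$ is a nonnegative martingale with mean one. It ever reaches $e^b$ with probability at most $\varepsilon/M$. A union bound gives the error guarantee.

By (7), the processes

$$e^{S_j/2+c_1V_j}\quad(j\ne m),\qquad e^{-S_m/2+c_1V_m}$$

are supermartingales. For the second we use $\mathbf E_{g_q}[1+q(L-1)]^{-1/2}=\mathbf E_f[1+q(L-1)]^{1/2}$.

Let $\xi_j\ge0$ be the supremum over time of the logarithm of the $j$th process. The maximal inequality gives $\mathbf P(\xi_j>x)\le e^{-x}$. At all times,

$$c_1V_j\le\xi_j-S_j/2\quad(j\neq m),\qquad c_1V_m\le\xi_m+S_m/2,\qquad S_m\ge-2\xi_m. \tag{9}$$

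Since $S_m(\sigma-1)<b$ and the increments of $V_m$ are at most $B$,

$$\mathbf EV_m(\sigma)\lesssim b. \tag{10}$$

**Step 2: Information in one visit.** Let $U$ be the sum of $r^2$ over the probes of a visit, where $r$ is the value before each probe. We claim that, conditionally on the history before the visit,

$$\mathbf E\min\{(s+\beta)U,1\}\gtrsim\Psi\ \text{ for every cell},\qquad \mathbf E\min\{\beta U,1\}\gtrsim\Psi\ \text{ for the target}. \tag{11}$$

Suppose that $\phi:[0,1]\to[0,1]$ is increasing, that $0<\theta\le B+1$, and that the conditional drift of $\phi(r)$ at each probe is at least $-C\theta r^2$. Stop when the visit closes or when $\theta\sum r^2$ first reaches $1$. This time is bounded, because $r>\pi/4$ before every probe.

The stopped value of $\theta\sum r^2$ is at most $(1+\theta)\min\{\theta U,1\}$. The stopped value of $\phi(r)$ is at most $\phi(\pi/4)+\mathbf 1\{\theta U\ge1\}$. Optional stopping therefore gives

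$$\mathbf E\min\{\theta U,1\}\gtrsim\phi(\pi/2)-\phi(\pi/4). \tag{12}$$

A probe replaces $r$ by $rv$, with $v$ as in Lemma 2(b) for $x=r$. By Bernoulli's inequality and Lemma 2(a),

$$\mathbf E_fv^k\ge\rho^k\,\mathbf E_f\big[L^k(1-kr(L-1))\big]\ge\mu-Csr .$$

Also $|v-1|\le\beta+|L-1|$, so $\mathbf E_fR(v)\lesssim s+\beta$. We have $w(r)\le2r$. Moreover $w(r)(1-\mu)\le6\beta r^2$, since $\mu=1$ unless $k=3$. Thus (5) gives

$$\mathbf E_f\psi(rv)-\psi(r)\ge-C(s+\beta)r^2 .$$

By (8), the same bound holds under every $g_q$. Applying (12) with $\phi=\psi$ and Lemma 1(b) proves the first claim of (11).

If $k>3/2$, then $s\lesssim\beta$ by Lemma 2(a), so the second claim follows from the first. If $k\le3/2$, then $\mu=1$ and $\Psi\le4\pi^k$. The target's observation has density $g_q$ with $q\ge r$. By (8), Bernoulli's inequality and Lemma 2(a),

$$\mathbf E_{g_q}v^k\ge\rho^k\,\mathbf E_f\big[L^k(1+r(L-1))^{1-k}\big]\ge1-C(k-1)sr\ge1-C'\beta r .$$

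Hence $r^k$ has drift at least $-C'\beta r^2$. Applying (12) with $\phi(x)=x^k$ and $\theta=\beta$ proves the second claim.

**Step 3: Number of visits.** The event $\{n_j\ge i\}$ is determined before the first observation of the $i$th visit, so (11) can be summed over visits. Take $\theta=s+\beta$ for $j\ne m$ and $\theta=\beta$ for $j=m$. Let $t_j\le\sigma$ be the opening time of the last counted visit, with $t_j=1$ if there is none.

The last visit contributes at most $1$ to the sum of the terms $\min\{\theta U,1\}$. The earlier visits contribute at most $\theta V_j(t_j-1)/s$. Therefore

$$\Psi\,\mathbf En_j\lesssim1+\frac\theta s\,\mathbf EV_j(t_j-1).$$

Put $z=\mathbf E\sigma/T_0$. Availability implies $S_j(t_j-1)\ge-\sqrt{\sigma/T_0}$. From (9), (10) and Jensen's inequality,

$$\mathbf En_j\lesssim\frac{s+\beta}{s\Psi}(1+\sqrt z)\quad(j\ne m),\qquad \mathbf En_m\lesssim\frac1\Psi\Big(1+\frac{\beta b}s\Big). \tag{13}$$

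**Step 4: Number of observations.** During a visit, let $o=r/(1-r)$ and $\Phi=\log(1+2o/\pi)$. Then $\Phi\ge0$, and $\Phi\le\log3$ when the visit opens.

A probe multiplies $o$ by at most $\rho L$. It therefore increases $\Phi$ by at most $\log Y\le2(\sqrt Y-1)$, where

$$Y=1-\gamma+\gamma\rho L,\qquad \gamma=\frac{2o}{\pi+2o}\in[1/3,1].$$

Let $y=1-\gamma\beta$. Then $Y/y=1+x(L-1)$ with $x=\gamma\rho/y\in[\rho/3,1]$. By (7),

$$\mathbf E_f\sqrt Y\le(1-\beta/6)(1-c_1s\rho^2/9)\le1-c_2(s+\beta).$$

Since $|\sqrt Y-\sqrt y|\le|L-1|$, replacing $f$ by $g_q$ raises this mean by at most $qs$. Under $g_q$, the drift of $\Phi$ is thus at most

$$-2c_2(s+\beta)+2sq\ \le\ -c_2(s+\beta)+sq^2/c_2 . \tag{14}$$

Sum over probes up to time $\sigma$, taking $q=0$ for normal cells. This gives

$$(s+\beta)\,\mathbf EN_j(\sigma)\lesssim\mathbf En_j+\mathbf 1\{j=m\}\,\mathbf EV_m(\sigma).$$

With (10) and (13),

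$$\sum_{j\ne m}\mathbf EN_j(\sigma)\lesssim\frac{M(1+\sqrt z)}{s\Psi},\qquad \mathbf EN_m(\sigma)\lesssim\frac{1}{s+\beta}\left[\frac{1+\beta b/s}\Psi+b\right]\lesssim\min\{T_0,N_0\}. \tag{15}$$

**Step 5: Search time.** Every step $t\le\sigma$ is of at least one of four types.

1. *The target is probed.* There are $N_m(\sigma)$ such steps.
2. *The target's score is below the floor.* By (9), this forces $t<4\xi_m^2T_0$.
3. *The target is available but not probed.* Then all $K$ probes are on normal cells. There are at most $K^{-1}\sum_{j\ne m}N_j(\sigma)$ such steps.
4. *The target is not probed and $q_m(t)<\pi/2$.* An unprobed step multiplies $q_m-\pi$ by $\lambda$. If $\lambda\ge0$, there are no such steps before the first visit and at most $\lceil1/\beta\rceil$ after each visit, since $\lambda\le1-\beta$. If $\lambda<0$, no two such steps are consecutive.

Hence

$$\sigma\le N_m(\sigma)+4\xi_m^2T_0+\frac1K\sum_{j\ne m}N_j(\sigma)+\lceil1/\beta\rceil n_m+\frac{\sigma+1}2 .$$

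Taking expectations and using (13) and (15) gives $z\lesssim1+\sqrt z$. Since $z$ is finite, $z\lesssim1$. Now (15) gives $\mathbf EN(\sigma)\lesssim N_0$. Letting $t_0\to\infty$ completes the proof. ∎

### C. Proof of Theorem 2

The following lemma limits what any adaptive schedule can learn about one cell.

**Lemma 3.** *Fix a strategy, a cell $j$, a bounded stopping time $\sigma$, and any one of $\mathbf P_0,\dots,\mathbf P_M$. Let*

$$W=\Psi\Big(1+\min\{\beta\,\mathbf E\sigma,\ (s+\beta)\,\mathbf EN_j(\sigma)\}\Big).$$

*Then*

$$\mathbf EV_j(\sigma)\lesssim\frac s\beta W,\qquad \mathbf E\min\{V_j(\sigma),1\}\lesssim\frac s{s+\beta}W .$$

*Proof.* Write $q=q_j(t)$ and $q^+=q_j(t+1)$. If the cell is probed, let $u$ and $v$ be as in Lemma 2(b) with $x=q$. Otherwise set $u=1$ and $v=\rho$. In both cases,

$$q^+=qv+\alpha(1-qu).$$

One-step expectations below are conditional on $\mathcal F_{t-1}$. The observation has density $f$ or $g_q$. Define $\iota(q)=(s+\beta)q^2$ for $q\le1/2$, and $\iota(q)=\beta$ for $q>1/2$.

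*(i) The decrease caused by a probe.* By (8) and convexity of $x\mapsto x^{1-k}$, a probe satisfies

$$\mathbf Ev^k\le\rho^k\,\mathbf E_f\big[L^k(1-q+qL)^{1-k}\big]\le(1-q)\mu+q\rho^k\le1-(1-q)(1-\mu)-\beta q .$$

Thus neither $x^k$ nor, by (5), $\psi$ increases in mean when $q$ is replaced by $qv$.

If $q>1/2$, the mean of $x^k$ falls by at least $\beta q^{k+1}\ge\beta/16$. If $q\le1/2$, then $w(q)\ge q^2$, and Lemmas 1 and 2 show that the mean of $\psi$ falls by at least

$$q^2\big[(1-\mu)/2+\mathbf E(v-1)^2\big]\gtrsim(s+\beta)q^2 .$$

So the increasing function $G(x)=\psi(x)+x^k$ satisfies, at every step,

$$\mathbf EG(qv)-G(q)\le-c_0\mathbf 1_j(t)\,\iota(q).$$

*(ii) A bound per time step.* We have $x^{k-1}\le(\Psi/\pi)(1+x/\pi)$. For $k\le2$ this follows from $\pi^k\le\Psi$, and for $k\ge2$ from $\pi^2\le\Psi$. With Lemma 1(b), $G'(x)\le7(\Psi/\pi)(1+x/\pi)$.

Since $0\le q^+-qv\le\alpha\le2\beta\pi$ and $\mathbf Eq^+\le\alpha+\rho q$,

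$$\mathbf E[G(q^+)-G(qv)]\le14\beta\Psi(3+q/\pi),\qquad \mathbf Eq^+-q\le\beta(2\pi-q).$$

Set $F(x)=G(x)+14\Psi x/\pi$. The terms in $q/\pi$ cancel, leaving

$$\mathbf EF(q^+)-F(q)\le70\beta\Psi-c_0\mathbf 1_j(t)\,\iota(q). \tag{16}$$

*(iii) A bound per observation.* We modify $F$ so that waiting cannot increase it. Let $\omega$ equal $1$ up to $2\pi$, fall linearly to $0$ at $3\pi$, and vanish afterwards. Put $J(x)=\int_0^xF'\omega$ on $[0,1]$.

The function $F-J$ is nondecreasing and vanishes on $[0,2\pi]$. At an unprobed step, $q^+$ lies between $q$ and $\pi$ if $\lambda\ge0$, and $q^+\le\alpha\le2\pi$ if $\lambda<0$. Hence $F-J$ does not increase at unprobed steps.

By Lemma 1(b), each of $J(x)$, $\pi J'(x)$, $xJ'(x)$ and $x^2|J''(x)|$ is $\lesssim\Psi$, the last almost everywhere. Therefore

$$|J(qu)-J(q)-qJ'(q)(u-1)|\lesssim\Psi(u-1)^2 .$$

This follows from Taylor's theorem when $|u-1|\le1/2$, and from the bounds on $J$ and $xJ'$ otherwise. Lemma 2(b) now gives $|\mathbf EJ(qu)-J(q)|\lesssim s\Psi$.

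Next, $J$ is constant beyond $3\pi$, and

$$|\min\{q^+,3\pi\}-\min\{qu,3\pi\}|\le\alpha+3\beta\pi .$$

Thus $|J(q^+)-J(qu)|\lesssim\beta\Psi$. Combining these bounds with (16), at every step,

$$\mathbf E(F-J)(q^+)-(F-J)(q)\le\mathbf 1_j(t)\big[C(s+\beta)\Psi-c_0\iota(q)\big]. \tag{17}$$

*(iv) Summation.* Since $F(\pi)\lesssim\Psi$ and $J\lesssim\Psi$, optional stopping in (16) and (17) yields

$$\mathbf EF(q_j(\sigma+1))+\mathbf E\sum_{t\le\sigma}\mathbf 1_j(t)\,\iota(q_j(t))\lesssim W. \tag{18}$$

As $\iota(q)\ge\beta q^2$, the first claim follows. It implies the second when $s\le\beta$.

For $s>\beta$, let $\sigma_1$ be the first $t$ with $q_j(t+1)>1/2$. Applying (18) at $\sigma\wedge\sigma_1$ and using $F(x)\ge x^2$ gives $\mathbf P(\sigma_1\le\sigma)\lesssim W$. The second claim then follows from

$$\min\{V_j(\sigma),1\}\le\mathbf 1\{\sigma_1\le\sigma\}+\sum_{t\le\sigma}\mathbf 1_j(t)\,\iota(q_j(t)).\qquad ∎$$

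Now fix a strategy with $P_e\le\varepsilon\le1/8$, taking no probes after $\tau$. When bounding $\bar T$ or $\bar N$, we may assume it is finite.

**Step 1: A typical cell must be examined.** Let $\sigma$ be a bounded stopping time with

$$\frac1M\sum_j\mathbf P_j(\tau>\sigma)\le\frac1{16}. \tag{19}$$

Put $a_j=\mathbf E_0\min\{V_j(\sigma),1\}$. We show by a standard localization argument that

$$\frac1M\sum_ja_j\gtrsim1. \tag{20}$$

The events $A_j=\{\tau\le\sigma,\ \delta=j\}$ are disjoint. Hence the average of $\mathbf P_0(A_j)$ is at most $1/2$, while the average of $\mathbf P_j(A_j)$ is at least $13/16$.

Let $Z=e^{S_j}$. Let $\sigma'$ be the minimum of $\sigma$ and the first time at which $Z\ge2$ or $V_j\ge1$. Orthogonality of martingale increments gives

$$\mathbf E_0(Z(\sigma')-1)^2\le4\,\mathbf E_0V_j(\sigma')\le4(1+B)a_j .$$

It follows that $\mathbf P_0(\sigma'<\sigma)\lesssim a_j$. By a change of measure,

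$$\mathbf P_j(A_j^c)\ge\mathbf E_0\big[Z(\sigma');\,A_j^c,\ \sigma'=\sigma\big]\ge\mathbf P_0(A_j^c)-C\sqrt{a_j}.$$

Averaging over $j$ and applying Jensen's inequality proves (20).

**Step 2: The scanning term.** Let $\sigma$ be the minimum of $\tau$, a constant $t_0$, and the first $t\ge0$ with $N(t+1)>32\bar N$. This is a stopping time, since $N(t+1)$ is $\mathcal F_t$-measurable. It satisfies $N(\sigma)\le32\bar N$. By Markov's inequality, it satisfies (19) for large $t_0$.

Since $V_j\le sN_j$, (20) gives $s\bar N/M\gtrsim1$. Applying Lemma 3 to (20) then gives

$$1\lesssim\Psi(1+32s\bar N/M)\lesssim\Psi s\bar N/M .$$

As $\bar N\le K\bar T$, we conclude that

$$\bar N\gtrsim\frac M{s\Psi},\qquad \bar T\gtrsim\frac{M}{Ks\Psi}. \tag{21}$$

**Step 3: The waiting term.** Take $\sigma=\lfloor16\bar T\rfloor$, which satisfies (19). With probability at least $(1-\alpha\sigma)/2$, the target is dormant throughout steps $1,\dots,\sigma$. Conditionally on this event, the data up to time $\sigma$ have law $\mathbf P_0$.

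Averaging $\mathbf P_j(A_j^c)$ over $j$ therefore gives $3/16\ge(1-\alpha\sigma)/4$. Hence $\beta\bar T\ge\alpha\bar T\ge1/64$. By (20) and Lemma 3, $1\lesssim\Psi(1+16\beta\bar T)\lesssim\Psi\beta\bar T$. Thus

$$\bar T\gtrsim\frac1{\beta\Psi}. \tag{22}$$

**Step 4: The confirmation term.** Bounding KL divergence by $\chi^2$-divergence gives $D(g_q\|f)\le sq^2$ for all $q$, and $D(f\|g_q)\le2sq^2$ for $q\le1/2$. For $q>1/2$, convexity and (1) give $D(f\|g_q)\le qBs\le2Bsq^2$.

Let $\sigma=\tau\wedge t_0$. For $j\ne m$, the chain rule gives

$$D\big(\mathbf P_m|_{\mathcal F_\sigma}\,\big\|\,\mathbf P_j|_{\mathcal F_\sigma}\big)\lesssim\mathbf E_m[V_m(\sigma)+V_j(\sigma)]. \tag{23}$$

Average over ordered pairs $m\ne j$, and consider the event $\{\tau\le t_0,\ \delta=m\}$. Its average probability under $\mathbf P_m$ tends to $1-P_e\ge7/8$ as $t_0\to\infty$. Its average probability under $\mathbf P_j$ is at most $\varepsilon/(M-1)\le2e^{-b}$.

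By data processing and joint convexity, the lower limit of the averaged left side of (23) is at least

$$\tfrac78(b-\log2)-\log2\ge b/3,$$

where we used $b\ge4\log2$. Bounding the right side by $V_j\le sN_j$, or by Lemma 3, gives

$$b\lesssim s\bar N,\qquad b\lesssim\frac{s\Psi}\beta(1+\beta\bar T),\qquad b\lesssim\frac{s\Psi}{\beta}\big(1+(s+\beta)\bar N\big).$$

By (21) and (22), $s\bar N\gtrsim1$ and $\beta\bar T\gtrsim1$, so the additive ones can be absorbed. Therefore

$$\bar T\gtrsim\frac b{s\Psi},\qquad \bar N\gtrsim\frac bs+\frac{\beta b}{s(s+\beta)\Psi}.$$

Together with (21) and (22), this proves the theorem. ∎

### D. Proof of Corollary 1

Write $T_0(\varepsilon)$ for the quantity in (3), and put $\varepsilon_c=c/(s\Psi)$. The claimed order is $\min\{1,cT_0(\varepsilon_c)\}$.

Guessing at time zero has risk at most $1$. PAR with $\varepsilon=\varepsilon_c$ has risk $\lesssim\varepsilon_c+cT_0(\varepsilon_c)\lesssim cT_0(\varepsilon_c)$. This proves the upper bound.

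For the lower bound, we may assume $P_e\le1/8$. Let $\varepsilon=\max\{P_e,\varepsilon_c\}$. By Theorem 2, the risk is $\gtrsim P_e+cT_0(\varepsilon)$. This is at least $cT_0(\varepsilon_c)$, because

$$cT_0(\varepsilon_c)-cT_0(\varepsilon)=\varepsilon_c\log(\varepsilon/\varepsilon_c)\le P_e .\qquad ∎$$

### E. Proof of Theorem 3

Let the target be in cell $m$. Write $q=q_m(t)$ for the belief computed by PAR, and $\tilde q=\mathbf P(X(t)=1\mid\mathcal F_{t-1})$ for the true one. Since $\lambda\ge0$, the update (4) is nondecreasing in the belief. Admissibility and induction then give $\tilde q\ge q$.

The target's observation has conditional density $g_{\tilde q}$. With $Y=1+q(L-1)$, (6) and (7) give

$$\mathbf E_{g_{\tilde q}}Y^{-1/2}=\mathbf E_f\sqrt Y-(\tilde q-q)\,q\,\mathbf E_f\frac{(L-1)^2}{Y+\sqrt Y}\le1-c_1sq\tilde q .$$

Thus Step 1 of the proof of Theorem 1 holds with $V_m$ replaced by the larger process $\tilde V=s\sum\mathbf 1_m\,q\tilde q$. In particular, (9) and (10) remain valid and $\mathbf E\tilde V(\sigma)\lesssim b$. Steps 2 and 3 are unchanged, since $\tilde q\ge q\ge r$.

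In Step 4, use the left side of (14) for the target, with $\tilde q$ in place of $q$. At every probe $q>\pi/4\ge\Psi/8$, so

$$(s+\beta)\,\mathbf EN_m(\sigma)\lesssim\mathbf En_m+s\,\mathbf E\sum_{t\le\sigma}\mathbf 1_m(t)\,\tilde q(t)\lesssim\mathbf En_m+\frac b\Psi .$$

Hence $\mathbf EN_m(\sigma)\lesssim T_0$. The bounds for normal cells and the counting in Step 5 are unchanged. This gives $\mathbf E\tau\lesssim T_0$ with error probability at most $\varepsilon$. ∎
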